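\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A Note on the Stability Criterion for Comparator-Overdrive-Delay Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Qian, and Avestruz gave the criterion $V_{\text{trig}}\tau\ge 4A^2/m_1+B$ for the global asymptotic stability of a constant off-time current loop whose comparator is a saturating integrator with constant transconductance. Here $m_1$ is the ramp slope, and $A$ and $B$ bound the amplitude and the integrals of a continuous interference that is the same in every cycle. This note proves the criterion, equality included, by comparing the integrals over two intervals. The proof needs no continuity theorem, no derivative of the on-time, and no circle criterion.
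\end{abstract}

\section{Introduction}
A current-mode controller switches when the sensed inductor current reaches a command, so interference on the sensor can destabilize it \cite{partI}. A real comparator responds only after it has accumulated enough input overdrive. Cui and Avestruz proposed using this \emph{comparator overdrive delay} to restore stability \cite{partII}. The main guarantee for the method is the stability criterion of Cui, Qian, and Avestruz \cite[Theorem~3]{source}.

The only earlier proof that we know is the one in \cite{source}. It relies on a separate continuity theorem and estimates two one-sided derivatives while allowing for jumps of the crossing time. It then solves a quadratic equation for the delay, minimizes an auxiliary function, and applies the circle criterion. We replace these steps with one observation: \emph{if the command is raised by $m_1h/2$ and the integration window is lengthened by $h$, then the mean overdrive of the ramp does not change.} Under the criterion this mean exceeds the interference amplitude, so the comparator trips within the longer window. As a result, every cycle brings any two distinct states closer together.

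The model, the spectral bound $B$, and the relations \eqref{eq:window} below, in a different form, come from \cite{source}. The maximum formula \eqref{eq:max} is the classical solution of Lindley's recursion \cite{lindley} and of Skorokhod's reflection problem \cite{skorokhod}. The closing limit-point argument is Edelstein's \cite{edelstein}. Each of these facts is proved where it is used.

Section~II sets up the model and proves the criterion as Theorem~\ref{thm:stab}. It also gives short proofs of the continuity condition for band-limited interference and of the delay bound, numbered as in \cite{source}. The stability proof uses neither, and it can be read directly after Lemma~\ref{lem:window}. The small-signal bounds of \cite[Theorem~4]{source} are not needed and are not treated. Section~III derives a criterion without $B$, and Section~IV evaluates both criteria for a converter.

\section{Theory}
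Write $m=m_1>0$ for the rising slope of the inductor current and $k=V_{\text{trig}}\tau>0$ for the comparator threshold. As in \cite{source}, $\tau=C_{\text{eff}}/G$ is the effective capacitance divided by a constant transconductance, and $V_{\text{trig}}$ is also written $V_{\text{th}}$. Time is measured from the start of the current cycle. The interference $w:\mathbb R\to\mathbb R$ is continuous, is the same in every cycle, and satisfies
\begin{equation}\label{eq:w}
|w(t)|\le A,\qquad \left|\int_s^t w(x)\,dx\right|\le B\qquad\text{for all }s,t.
\end{equation}
The constants of \cite{source} are admissible. There $A=A_{ub}$ is the amplitude bound, $w$ has an integrable Fourier transform $W$, and $B$ is the right-hand side of
\[
\left|\int_s^t w(x)\,dx\right|
=\frac1{2\pi}\left|\int_{-\infty}^{\infty}W(\omega)\,\frac{e^{j\omega t}-e^{j\omega s}}{j\omega}\,d\omega\right|
\le\int_{-\infty}^{\infty}\left|\frac{W(\omega)}{\pi\omega}\right|d\omega .
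\]

Let $b$ be the current command $i_c$ minus the inductor current at the start of the cycle. The comparator input is
\[
f_b(x)\triangleq mx+w(x)-b .
\]

\begin{definition}[Comparator model of \cite{source}]
The \emph{saturating integral} $q_b(t)$ is the limit, as $\Delta x\to0$, of the recursion $S_0=0$, $S_i=\max\{0,\,S_{i-1}+f_b(x_i)\Delta x\}$ on a grid that starts before $(b-A)/m$ and ends at $t$. The \emph{on-time} $\theta(b)$ is the first time at which $q_b=k$. The \emph{window} of $b$ is the interval $[s,t]$, where $t=\theta(b)$ and $s$ is the last earlier time at which $q_b=0$. Its length $d=t-s$ is the \emph{overdrive delay}.
\end{definition}

In each cycle the current rises by $m\theta(b)$ and falls by the fixed amount $m_2T_{\text{off}}>0$. For a constant command, the \emph{dynamical mapping} is therefore
\begin{equation}\label{eq:F}
b[n+1]=F(b[n]),\qquad F(b)\triangleq b-m\theta(b)+m_2T_{\text{off}} .
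\end{equation}
The peak current is $i_p[n]=i_c+m_2T_{\text{off}}-b[n+1]$, so stability in $b$ is the same as stability in $i_p$.

\begin{lemma}\label{lem:window}
For every $b$, the on-time exists and satisfies
\begin{gather}
\frac{b-A}{m}\le\theta(b)\le\frac{b+A}{m}+\sqrt{\frac{2k}{m}},\label{eq:range}\\
\int_u^v f_b(x)\,dx>k\ \text{ with }u<v\quad\Longrightarrow\quad\theta(b)<v.\label{eq:test}
\end{gather}
Let $p\triangleq m(s+t)/2-b$ be the mean of the ramp $mx-b$ over the window $[s,t]$. Then $d>0$ and
\begin{equation}\label{eq:window}
k=\int_s^t f_b(x)\,dx=\int_s^t\bigl(p+w(x)\bigr)\,dx,\qquad \frac{md}{2}=p+w(s).
\end{equation}
\end{lemma}
\begin{proof}
By induction, $S_i=\max_{0\le l\le i}\sum_{r=l+1}^{i}f_b(x_r)\Delta x$. These Riemann sums approximate their integrals uniformly in $l$, and $f_b\le0$ up to time $(b-A)/m$. Hence
\begin{equation}\label{eq:max}
q_b(v)=\max_{u\le v}\int_u^v f_b(x)\,dx .
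\end{equation}
So $q_b$ is a primitive of $f_b$ minus its running minimum. It is continuous and vanishes up to time $(b-A)/m$. Together with $f_b(x)\ge mx-b-A$, this gives \eqref{eq:range} and \eqref{eq:test}.

The running minimum is constant while $q_b>0$, so $\int_s^t f_b=q_b(t)-q_b(s)=k$. Thus $s<t$ is an interior maximizer in \eqref{eq:max} for $v=t$. It follows that $f_b(s)=0$, which is the second relation in \eqref{eq:window}.
\end{proof}

For the continuity condition, let $K$ be the constant $m_1K_3(|W|/m_1)$ of \cite{source}. It is the supremum of the value of $q_b$ at the last zero of $f_b$, taken over $|b|\le A$ and over all interferences with magnitude spectrum $|W|$.

\begin{theorem}\label{thm:cont}
Suppose that $w$ is band-limited with integrable $W$, as in \cite[Definition~2]{partI}. If $k\ge K$, then the static mapping $b\mapsto\theta(b)$ is continuous.
\end{theorem}
\begin{proof}
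Shifting time by $c/m$ turns an offset $c$ into $0$ and changes only the phase of $W$. So for every real $c$, the last zero $z$ of $f_c$ satisfies $q_c(z)\le K\le k$.

Let $[s,t]$ be the window of $b$, and choose $c=\min_{x\ge t}\,(mx+w(x))$. Then $f_c\ge0$ on $[t,\infty)$ and $z\ge t$, so
\[
k\ge q_c(z)\ge\int_s^t f_c(x)\,dx=k+(b-c)d .
\]
Hence $c\ge b$, that is, $f_b\ge0$ on $[t,\infty)$. Since $f_b$ is analytic and unbounded, it vanishes on no interval. By \eqref{eq:max}, $q_b(v)>k$ for all $v>t$. Therefore $q_b(v)-k$ has the sign of $v-\theta(b)$ for all $v$ and $b$.

For fixed $v$, \eqref{eq:max} is a finite convex function of $b$ and so is continuous. The sets $\{b:\theta(b)<v\}$ and $\{b:\theta(b)>v\}$ are therefore open.
\end{proof}

\begin{theorem}\label{thm:delay}
Under \eqref{eq:w}, the overdrive delay satisfies
\[
d\le\frac Am+\sqrt{\left(\frac Am\right)^2+\frac2m\,(k+B)} .
\]
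\end{theorem}
\begin{proof}
By \eqref{eq:w} and \eqref{eq:window}, $md^2/2-Ad\le pd\le k+B$. Solve for $d$.
\end{proof}

\begin{theorem}[Stability criterion]\label{thm:stab}
Let the interference be continuous, be the same in every cycle, and satisfy \eqref{eq:w}. If $k=V_{\text{trig}}\tau>0$ satisfies
\begin{equation}\label{eq:crit}
k\ge\frac{4A^2}{m}+B,
\end{equation}
then the dynamical mapping \eqref{eq:F} has a unique equilibrium, and this equilibrium is globally asymptotically stable.
\end{theorem}
\begin{proof}
Fix $b$, with window $[s,t]$, delay $d$, and mean $p$.

\smallskip
\noindent\emph{A. The mean overdrive exceeds the interference.}
Suppose that $p\le A$. Then \eqref{eq:window} gives $0<md/2\le A+w(s)$. Hence $A>0$, and
\[
k\le Ad+\int_s^t w(x)\,dx
\le\frac{2A}{m}\bigl(A+w(s)\bigr)+\int_s^t w(x)\,dx
\le\frac{4A^2}{m}+B .
\]
By \eqref{eq:crit}, equality holds throughout, so $w(s)=A>0$ and $\int_s^t w=B$. But then $\int_{s-\varepsilon}^t w>B$ for small $\varepsilon>0$, contrary to \eqref{eq:w}. Thus $p>A$.

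\smallskip
\noindent\emph{B. Lengthening the window.}
Write any $b'>b$ as $b'=b+mh/2$ with $h>0$. The mean of $mx-b'$ over $[s,t+h]$ is again $p$. Therefore
\begin{equation}\label{eq:key}
\int_s^{t+h}f_{b'}(x)\,dx
=\int_s^{t+h}\bigl(p+w(x)\bigr)\,dx
=k+\int_t^{t+h}\bigl(p+w(x)\bigr)\,dx>k,
\end{equation}
and \eqref{eq:test} gives $\theta(b')<\theta(b)+h$. Since $f_b>f_{b'}$, the integral of $f_b$ over the window of $b'$ also exceeds $k$, and \eqref{eq:test} gives $\theta(b)<\theta(b')$. So $0<m\theta(b')-m\theta(b)<2(b'-b)$, which says that
\begin{equation}\label{eq:contract}
|F(b')-F(b)|<|b'-b|\qquad\text{for all }b\ne b'.
\end{equation}

\smallskip
\noindent\emph{C. Convergence.}
By \eqref{eq:contract}, $F$ and $\theta$ are continuous. By \eqref{eq:range}, $\theta$ takes the value $m_2T_{\text{off}}/m$, so $F$ has a fixed point $b^*$. It is unique by \eqref{eq:contract}. Along any trajectory, $|b[n]-b^*|$ is nonincreasing, which proves Lyapunov stability. Let $\rho$ be the limit of this distance, and let $c$ be a limit point of the bounded sequence $b[n]$. Then $|c-b^*|=\rho=|F(c)-b^*|$, so \eqref{eq:contract} forces $c=b^*$ and $\rho=0$.
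\end{proof}

\begin{remark}
The model of \cite{source} extends the ramp to negative times. Theorem~\ref{thm:stab} also holds if the integrator is instead reset at time $0$, which makes every on-time positive. The maximum in \eqref{eq:max} is then over $0\le u\le v$. This gives $f_b(s)\ge0$, or $md/2\le p+w(s)$, which is all that Step~A needs. Step~B is unchanged. In Step~C, $\theta$ still takes every positive value, because it tends to $0$ as $b\to-\infty$ and to $\infty$ as $b\to\infty$.
\end{remark}

\section{A Criterion Without the Integral Term $B$}
The term $B$ is large for slow interference. It enters the stability proof only in Step~A, where the amplitude bound can take its place. The resulting threshold is smaller than \eqref{eq:crit} whenever $B>4A^2/m$.

\begin{corollary}\label{cor}
Let the interference be continuous and the same in every cycle, with $|w|\le A$ and no further bound on its integrals. If $k>0$ and $k\ge8A^2/m$, then the conclusion of Theorem~\ref{thm:stab} holds.
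\end{corollary}
\begin{proof}
Lemma~\ref{lem:window} does not use $B$, so only the strict inequality in \eqref{eq:key} has to be checked. It is clear if $p>A$. If $p\le A$, then \eqref{eq:window} gives $0<d\le4A/m$ and
\[
k=\int_s^t\bigl(p+w(x)\bigr)\,dx\le2Ad\le\frac{8A^2}{m}\le k .
\]
Hence $p=w(t)=A>0$. The continuous function $p+w$ is then nonnegative everywhere and positive at $t$, so \eqref{eq:key} holds again.
\end{proof}

\section{A Case Study on a Constant On-Time Converter}
Reversing the sign of all currents turns constant on-time control into \eqref{eq:F}, with $m$ the magnitude of the falling slope. The converter in \cite[Section~IV]{source} has the sensed slope $m=\frac23\times10^6$~V/s and the interference
\[
w(t)=(30~\text{mV})\cos(\omega t+\phi)\sin(\omega t+\phi),\qquad \omega=2\pi\times1.125\times10^6~\text{rad/s}.
\]
This is a single tone of amplitude $15$~mV and angular frequency $2\omega$. So \eqref{eq:w} holds with $A=15$~mV and $B=A/\omega\approx2.12~\text{V}\cdot\text{ns}$, whereas \cite{source} uses the larger bound $A=30$~mV. The thresholds of Theorem~\ref{thm:stab} and Corollary~\ref{cor} are
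\[
\frac{4A^2}{m}+B\approx3.47~\text{V}\cdot\text{ns},\qquad \frac{8A^2}{m}=2.70~\text{V}\cdot\text{ns}.
\]
The value $k=9.24~\text{V}\cdot\text{ns}$ chosen in \cite{source} exceeds both. The model is therefore globally asymptotically stable for every fixed phase $\phi$, in agreement with the simulation reported there.

\section{Conclusion}
For the saturating-integrator model with continuous interference that repeats in every cycle, the stability criterion of \cite{source} reduces to the inequality $p>A$ and the comparison \eqref{eq:key}. The comparison holds for changes of the state of any size, and it never has to locate the new crossing time. Under the criterion, it therefore gives both the continuity of the on-time and global asymptotic stability.

\begin{thebibliography}{9}
\bibitem{partI}
X.~Cui and A.-T.~Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach -- Part~I: Modeling and analysis,'' arXiv:2206.10518, 2022.

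\bibitem{partII}
X.~Cui and A.-T.~Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach -- Part~II: Implementation and hardware,'' arXiv:2206.10523, 2022.

\bibitem{source}
X.~Cui, G.~Qian, and A.-T.~Avestruz, ``A note on comparator-overdrive-delay conditioning for current-mode control,'' arXiv:2206.09340.

\bibitem{lindley}
D.~V.~Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, pp.~277--289, 1952.

\bibitem{skorokhod}
A.~V.~Skorokhod, ``Stochastic equations for diffusion processes in a bounded region,'' \emph{Theory Probab. Appl.}, vol.~6, pp.~264--274, 1961.

\bibitem{edelstein}
M.~Edelstein, ``On fixed and periodic points under contractive mappings,'' \emph{J. London Math. Soc.}, vol.~37, pp.~74--79, 1962.
\end{thebibliography}
\end{document}
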